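\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bsigma}{{\boldsymbol{\sigma}}}
\newcommand{\bG}{{\boldsymbol{G}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\cont}{\mathsf{cont}}
\newcommand{\Par}{\mathsf{P}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Shattering near a Discontinuous Transition\\ in Mean-Field Spin Glasses with $\beta_c^2\,\xi''(0)<1$}
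\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Auffinger, El Alaoui and Sellke showed that an Ising or spherical spin glass with mixture $\xi$ and no external field is shattered, in the sense of the Franz--Parisi potential, for $\beta$ slightly below the critical inverse temperature $\beta_c$, provided that replica symmetry breaks discontinuously and $\beta_c^2\xi''(0)<1$. We give a short proof which treats the cube and the sphere together, needs only the second hypothesis, and yields an explicit range of temperatures. No property of the Parisi measure is used.
\end{abstract}

\section{Introduction and main result}

In the physics of glasses, a discontinuous onset of replica symmetry breaking (RSB) is expected to be preceded, at slightly higher temperatures, by a \emph{shattered} phase. Auffinger, El Alaoui and Sellke~\cite{AES25} turned this prediction into a theorem for Ising and spherical mixed $p$-spin models, under a non-degeneracy condition. We give a simpler proof of their theorem, based on planting a configuration at a temperature other than the one under study.

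Let $\Sigma_N$ be either $\{-1,+1\}^N$ or the sphere of radius $\sqrt N$ in $\R^N$, with uniform probability measure $\mu_0$ and overlap $R(\bsigma,\bsigma')=\langle\bsigma,\bsigma'\rangle/N$. Given a family $\bG=(g_{i_1,\dots,i_k})$ of independent standard Gaussians, set
\[
H_N(\bsigma)=\sum_{k\ge2}\frac{\gamma_k}{N^{(k-1)/2}}\sum_{1\le i_1,\dots,i_k\le N}g_{i_1,\dots,i_k}\sigma_{i_1}\cdots\sigma_{i_k}\,,
\qquad
\xi(x)=\sum_{k\ge2}\gamma_k^2x^k\,,
\]
so that $\E H_N(\bsigma)H_N(\bsigma')=N\xi(R(\bsigma,\bsigma'))$. Throughout, $\xi(1)=1$ and the series $\xi$ has radius of convergence larger than one. The Gibbs measure and the free energy are
\[
\de\mu_\beta\propto e^{\beta H_N}\de\mu_0\,,
\qquad
F(\beta)=\lim_{N\to\infty}\frac1N\E\log\int e^{\beta H_N}\de\mu_0\,.
\]
As is well known, there is a critical value $\beta_c\in(0,\infty)$ such that
\begin{equation}\label{eq:betac}
F(\beta)=\beta^2/2\quad\text{for }0\le\beta\le\beta_c\,,
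\qquad
F(\beta)<\beta^2/2\quad\text{for }\beta>\beta_c\,.
\end{equation}
We also write $\beta_\cont=\xi''(0)^{-1/2}\in(0,\infty]$.

The Franz--Parisi (FP) potential~\cite{FP95} is the free energy of the configurations having a prescribed overlap with a Gibbs sample $\bsigma_0$. We let this sample have its own inverse temperature $\lambda$:
\begin{equation}\label{eq:FP}
F_{\beta,\lambda}(q)=\lim_{\eps\downarrow0}\lim_{N\to\infty}\frac1N\E\log\int\one_{|R(\bsigma,\bsigma_0)-q|\le\eps}\,e^{\beta H_N(\bsigma)}\de\mu_0(\bsigma)\,,
\qquad F_\beta(q)=F_{\beta,\beta}(q)\,.
\end{equation}
Here $\bsigma_0\sim\mu_\lambda$ given $\bG$, and $\E$ averages over both. Existence of these limits for $\lambda\le\beta_c$ and $|q|<1$ is part of Lemma~\ref{lem:FP}. The following notion is the one used in~\cite{AES25}; see~\cite{AMS25} for its relation to a decomposition of $\mu_\beta$ into clusters.

\begin{definition}\label{def:shattering}
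The mixture $\xi$ exhibits \textbf{shattering} at $\beta$ when the following three conditions hold:
\begin{enumerate}
\item $F_\beta(0)=F(\beta)$;
\item $F_\beta<F(\beta)$ everywhere on $(0,1)$;
\item $F_\beta$ is strictly increasing on $[q_1,q_2]$ for some $0<q_1<q_2<1$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
In the Ising or the spherical model, assume that $\beta_c<\beta_\cont$. Then
\begin{equation}\label{eq:eta}
\eta:=\max_{a\in[0,1]}\Big\{\frac{a^2}{2}-\beta_c^2\xi(a)\Big\}>0\,,
\end{equation}
and $\xi$ exhibits shattering at every $\beta\in(0,\beta_c)$ with $\beta_c^2-\beta^2<\eta$. In particular, shattering holds throughout $[\beta_c-\delta,\beta_c)$ for some $\delta>0$.
\end{theorem}

This contains \cite[Theorem 1.1]{AES25}, which assumes in addition that the RSB transition is \emph{discontinuous}, meaning that the top of the support of the Parisi measure has a positive limit as $\beta\downarrow\beta_c$. On the sphere, the redundancy of that hypothesis is consistent with the explicit thresholds of \cite[Section 5]{AES25}. Neither theorem covers the case $\beta_c=\beta_\cont$.

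In~\cite{AES25}, condition 2 is derived from a replica-symmetric bound on $F_\beta$, an extension to mixtures of the variational formula for spiked tensors~\cite{LML17}, and an analysis of its maximizers by the envelope theorem. Conditions 1 and 3 are derived by relating $F_\beta$ to the support of the Parisi measure. This uses Nishimori's identity, approximation by generic mixtures, and the identification of their limiting overlap moments. We replace these steps by two observations.
\begin{itemize}
\item For $\lambda\le\beta_c$, the potential $F_{\beta,\lambda}(q)$ is affine in $\lambda$ with slope $\beta\xi(q)$. The trivial bound $F_{\beta,\lambda}\le F(\beta)$ at $\lambda=\beta_c$ therefore gives a strict bound at $\lambda=\beta<\beta_c$. This is condition 2.
\item Because relative entropy is nonnegative, the planted free energy at inverse temperature $b$ is at least $b^2/2$. If $b$ is slightly above $\beta_c$, small overlaps contribute less than this, so some large overlap must contribute at least $b^2/2$. Lowering $b$ to $\beta$ costs little, and condition 3 follows.
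\end{itemize}
The Parisi formula is used once, to know that the free energy with an external field $h$ exists and becomes concave in $h$ after subtracting $h^2/2$. Beyond this we need Gaussian concentration, the G\"artner--Ellis theorem and Jensen's inequality.

\begin{remark}
The remaining ingredients come from earlier work. The plan of comparing a dip of $F_\beta$ near $0$ with a high value further out is that of~\cite{AES25}. So is the expression of $F_\beta$ as a Legendre transform in the external field: the Ising case of Lemma~\ref{lem:FP} with $\lambda=\beta<\beta_c$ is their Proposition 4.2. Shattering was approached through planting in~\cite{ACO08}, and in~\cite{AMS25}, where the spherical FP potential is computed. In place of their contiguity argument we use the standard entropy inequality behind transportation bounds~\cite{BG99}. Large deviation principles for the magnetization, as in Lemma~\ref{lem:LDP}, are obtained by classical tools for a general class of models in~\cite{CI26}, and the decomposition of a planted free energy according to the overlap is used in~\cite{AK18}. Finally, condition 2 is closely related to exponential concentration of the overlap up to $\beta_c$, proved for pure Ising models in~\cite{Che19}.
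\end{remark}

\section{Technical preliminaries}
\label{sec:prelim}

Write $m(\bsigma)=R(\bsigma,\one)$ for the magnetization, where $\one=(1,\dots,1)$. Any $\bsigma_0\in\Sigma_N$ is sent to $\one$ by an orthogonal map preserving $\mu_0$ and the law of $H_N$; on the cube, this map flips the signs of some coordinates. We refer to this fact as \emph{symmetry}.

If $\rho_N$ is a deterministic, finite, nonzero measure on $\Sigma_N$, then $Y_N=\frac1N\log\int e^{\beta H_N}\de\rho_N$ is a $\beta/\sqrt N$-Lipschitz function of $\bG$. Gaussian concentration \cite[Theorem 5.5]{BLM13} gives
\begin{equation}\label{eq:conc}
\E\, e^{sN(Y_N-\E Y_N)}\le e^{Ns^2\beta^2/2}\,,\qquad s\in\R\,.
\end{equation}
In particular $Y_N-\E Y_N\to0$ almost surely, by the Borel--Cantelli lemma.

\paragraph{The Parisi formula}
Let $\zeta$ be a probability measure on $[0,1]$ with distribution function $\alpha$, and let $h\in\R$. On the sphere, we require $\hat q=\max\supp\zeta<1$ and set
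\[
\Par_\beta(\zeta;h)=\frac12\bigg(\int_0^1\big(\beta^2\xi'(t)+h^2\big)\alpha(t)\,\de t+\int_0^{\hat q}\frac{\de t}{\int_t^1\alpha(s)\de s}+\log(1-\hat q)\bigg)\,.
\]
On the cube, we set $\Par_\beta(\zeta;h)=\Phi_\zeta(0,h)-\frac{\beta^2}{2}\int_0^1t\xi''(t)\alpha(t)\de t$, where
\[
\partial_t\Phi_\zeta=-\frac{\beta^2\xi''(t)}{2}\Big(\partial_{xx}\Phi_\zeta+\alpha(t)(\partial_x\Phi_\zeta)^2\Big)\,,\qquad \Phi_\zeta(1,x)=\log\cosh x\,.
\]

\begin{proposition}[\cite{Tal06a,Tal06b,Che13,Pan14}]\label{prop:parisi}
For $\beta>0$ and $h\in\R$, in both models,
\[
F(\beta,h):=\lim_{N\to\infty}\frac1N\E\log\int e^{\beta H_N+Nhm}\de\mu_0=\inf_\zeta\Par_\beta(\zeta;h)\,.
\]
\end{proposition}

We have $\partial_h^2\Par_\beta(\zeta;h)\le1$. On the sphere this derivative is $\int_0^1\alpha(t)\de t$, and on the cube the bound is \cite[Proposition 2(ii)]{AC15}. An infimum of concave functions is concave, so\footnote{Some of the references ask for faster decay of $(\gamma_k)$. By Jensen's inequality, deleting the terms $k>K$ from $H_N$ changes the finite-$N$ free energy by at most $\frac{\beta^2}{2}\sum_{k>K}\gamma_k^2$. Hence the existence of $F(\beta,h)$ and~\eqref{eq:concave}, which are all that we use, follow from the case of polynomial $\xi$.}
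\begin{equation}\label{eq:concave}
h\mapsto F(\beta,h)-h^2/2\quad\text{is concave.}
\end{equation}
The function $F(\beta,\cdot)$ is also even, by symmetry, and convex, by H\"older's inequality. Convexity and~\eqref{eq:concave} order its left and right derivatives in opposite ways, so it is differentiable.

\paragraph{The cost of a given magnetization}
For $\beta>0$ and $q\in[-1,1]$ define
\[
I_\beta(q)=\frac{\beta^2}{2}+\sup_{h\in\R}\big\{hq-F(\beta,h)\big\}\,.
\]

\begin{lemma}\label{lem:I}
The function $I_\beta:[-1,1]\to\R\cup\{+\infty\}$ is even, convex and continuous, and it is finite on $(-1,1)$. It is nondecreasing in $\beta$, and
\begin{equation}\label{eq:quadratic}
I_\beta(q)\ge\frac{q^2}{2}+\Big(\frac{\beta^2}{2}-F(\beta)\Big)\,,\qquad\text{with equality at }q=0\,.
\end{equation}
\end{lemma}

\begin{proof}
As the Legendre transform of an even function, $I_\beta$ is even, convex and lower semicontinuous. If $|q|<1$, then $\mu_0(m\ge|q|)=\mu_0(m\le-|q|)\ge e^{-C_qN}$ for some $C_q<\infty$. By Jensen's inequality,
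\[
\frac1N\E\log\int e^{\beta H_N+Nhm}\de\mu_0\ge\frac1N\log\int e^{Nhm}\de\mu_0\ge|hq|-C_q\,,
\]
so $I_\beta(q)<\infty$. Convexity and lower semicontinuity now give continuity up to the endpoints.

For $b>\beta$, the process $bH_N$ has the law of $\beta H_N+\sqrt{b^2-\beta^2}H_N'$ with $H_N'$ an independent copy. Jensen's inequality in $H_N'$ gives $F(b,h)\le F(\beta,h)+(b^2-\beta^2)/2$, and hence $I_b\ge I_\beta$.

Finally, evenness, convexity and~\eqref{eq:concave} imply $F(\beta)\le F(\beta,h)\le F(\beta)+h^2/2$. The upper bound at $h=q$ gives the inequality in~\eqref{eq:quadratic}, and the lower bound gives equality at $q=0$.
\end{proof}

From now on $J\subseteq[-1,1]$ is a closed interval of positive length, and $N$ is large enough that $\mu_0(m\in J)>0$.

\begin{lemma}\label{lem:LDP}
For $\beta,\lambda>0$, let $Y_N=\frac1N\log\int\one_{m\in J}\,e^{\beta H_N+N\beta\lambda\xi(m)}\de\mu_0$. Then
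\[
\lim_{N\to\infty}\E Y_N=\frac{\beta^2}{2}+\max_{q\in J}\big\{\beta\lambda\xi(q)-I_\beta(q)\big\}\,.
\]
\end{lemma}

\begin{proof}
The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ98} states that if the normalized log-Laplace transforms of a sequence of laws on $\R$ converge everywhere to a finite differentiable function, then these laws satisfy a large deviation principle whose rate is the Legendre transform of that function. By~\eqref{eq:conc}, almost surely,
\[
\frac1N\log\int e^{Nhm}\de\mu_\beta\longrightarrow F(\beta,h)-F(\beta)
\]
for all rational $h$, and then for all $h$ since both sides are $1$-Lipschitz. So the theorem applies to the law of $m$ under $\mu_\beta$, with rate $I_\beta+F(\beta)-\beta^2/2$. By continuity, $I_\beta$ has the same infimum on an interval and on its interior. Therefore, almost surely, for every closed interval $J'\subseteq[-1,1]$ of positive length,
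\[
\frac1N\log\int\one_{m\in J'}\,e^{\beta H_N}\de\mu_0\longrightarrow\frac{\beta^2}{2}-\min_{J'}I_\beta\,.
\]
Divide $J$ into finitely many such intervals on which $\xi$ varies by at most $\eps$, and let $\eps\to0$. This shows that $Y_N$ converges almost surely to the stated value, and by~\eqref{eq:conc} so does $\E Y_N$.
\end{proof}

\paragraph{The planted model}
Fix $\lambda>0$. Let $\nu_\rd$ be the law of $(\bG,\bsigma_0)$ in~\eqref{eq:FP}, and define the planted law by
\[
\de\nu_\pl=L_N\,\de\nu_\rd\,,\qquad L_N=e^{-N\lambda^2/2}\int e^{\lambda H_N}\de\mu_0\,.
\]
We write $\E_\rd$ and $\E_\pl$ for the two expectations; note that $\E_\rd L_N=1$. The factor $L_N$ cancels the normalization of $\mu_\lambda$, so $\nu_\pl$ has density $e^{\lambda H_N(\bsigma_0)-N\lambda^2/2}$ with respect to the product of the Gaussian law and $\mu_0$. Such a tilt shifts the mean of a Gaussian process and preserves its covariance. Thus, under $\nu_\pl$ and given $\bsigma_0$, the Hamiltonian is distributed as the original one plus $N\lambda\xi(R(\cdot,\bsigma_0))$. By symmetry,
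\begin{equation}\label{eq:planting}
X_N:=\frac1N\log\int\one_{R(\bsigma,\bsigma_0)\in J}\,e^{\beta H_N(\bsigma)}\de\mu_0(\bsigma)
\quad\text{has under $\nu_\pl$ the law of $Y_N$,}
\end{equation}
where $Y_N$ is the variable of Lemma~\ref{lem:LDP}. This holds for all $\beta,\lambda>0$.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We apply~\eqref{eq:planting} once on each side of $\beta_c$. Up to $\beta_c$, it computes the FP potential.

\begin{lemma}\label{lem:FP}
For $\beta>0$, $0<\lambda\le\beta_c$ and $|q|<1$, the limits in~\eqref{eq:FP} exist and
\[
F_{\beta,\lambda}(q)=\frac{\beta^2}{2}+\beta\lambda\xi(q)-I_\beta(q)\,.
\]
\end{lemma}

\begin{proof}
Take $J=[q-\eps,q+\eps]\subset(-1,1)$. For $s\in\R$, Jensen's inequality, \eqref{eq:planting} and~\eqref{eq:conc} give
\[
s\big(\E_\rd X_N-\E Y_N\big)+\frac1N\E_\rd\log L_N
\le\frac1N\log\E_\rd\Big[L_N\,e^{sN(X_N-\E Y_N)}\Big]\le\frac{s^2\beta^2}{2}\,.
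\]
By~\eqref{eq:betac}, $\frac1N\E_\rd\log L_N\to F(\lambda)-\lambda^2/2=0$. Using both signs of $s$, we find $\limsup_N|\E_\rd X_N-\E Y_N|\le|s|\beta^2/2$ for every $s\ne0$. So $\E_\rd X_N$ converges to the limit in Lemma~\ref{lem:LDP}. Now let $\eps\downarrow0$ and use the continuity of $I_\beta$.
\end{proof}

Beyond $\beta_c$, it produces a nonzero overlap at which the planted energy pays for the cost $I$.

\begin{lemma}\label{lem:overlap}
For every $b>\beta_c$ there is $q_*\in(0,1]$ such that $q_*^2/2<I_b(q_*)\le b^2\xi(q_*)$.
\end{lemma}

\begin{proof}
Take $\beta=\lambda=b$ and $J=[-1,1]$, so that $X_N=b^2/2+\frac1N\log L_N$. By~\eqref{eq:planting} and the convexity of $x\log x$,
\[
\E Y_N-\frac{b^2}{2}=\frac1N\E_\pl\log L_N=\frac1N\E_\rd\big[L_N\log L_N\big]\ge0\,.
\]
Lemma~\ref{lem:LDP} then provides $q_*\in[-1,1]$ with $I_b(q_*)\le b^2\xi(q_*)$. We may take $q_*\ge0$, since $I_b$ is even and $\xi(q)\le\xi(|q|)$. The strict inequality follows from~\eqref{eq:quadratic} because $F(b)<b^2/2$. Together the two inequalities exclude $q_*=0$.
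\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The ratio $\xi(q)/q^2=\sum_k\gamma_k^2q^{k-2}$ is nondecreasing on $(0,1]$ and tends to $\xi''(0)/2$ at $0$. Hence $\beta_c<\beta_\cont$ implies $\eta>0$. Fix $\beta\in(0,\beta_c)$ with $\beta_c^2-\beta^2<\eta$, and let
\[
V(q)=\beta^2\xi(q)-I_\beta(q)\,,\qquad q\in[0,1]\,.
\]
By Lemma~\ref{lem:FP}, $F_\beta=F(\beta)+V$ on $[0,1)$.

\smallskip\noindent\emph{Condition 1.} By~\eqref{eq:quadratic} and~\eqref{eq:betac}, $I_\beta(0)=0$. So $V(0)=0$.

\smallskip\noindent\emph{Condition 2.} Dropping the indicator in~\eqref{eq:FP} shows that $F_{\beta,\beta_c}(q)\le F(\beta)$. Applying Lemma~\ref{lem:FP} with $\lambda=\beta$ and with $\lambda=\beta_c$, we get for $q\in(0,1)$
\begin{equation}\label{eq:gap}
F_\beta(q)=F_{\beta,\beta_c}(q)-\beta(\beta_c-\beta)\xi(q)\le F(\beta)-\beta(\beta_c-\beta)\xi(q)<F(\beta)\,.
\end{equation}

\smallskip\noindent\emph{Condition 3.} Let $a>0$ attain the maximum in~\eqref{eq:eta}. Choose $b>\beta_c$ with $b^2-\beta^2<\eta$, and take $q_*$ from Lemma~\ref{lem:overlap}. Since $\xi(a)\le1$,
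\[
b^2\xi(a)<\beta_c^2\xi(a)+\eta=a^2/2\,,\qquad\text{whereas}\qquad b^2\xi(q_*)>q_*^2/2\,.
\]
The monotonicity of $\xi(q)/q^2$ forces $a<q_*$. Next, \eqref{eq:quadratic} and $I_\beta\le I_b$ give
\begin{align*}
V(a)&\le\beta_c^2\xi(a)-a^2/2=-\eta\,,\\
V(q_*)&\ge\beta^2\xi(q_*)-I_b(q_*)\ge-(b^2-\beta^2)\xi(q_*)>-\eta\,.
\end{align*}
By continuity, $V(q')>V(a)$ for some $q'\in(a,q_*)$. On $(0,1)$, the function $V$ is a smooth function minus a finite convex one. It is therefore the integral of its right derivative $V'_+$, and $V'_+$ is right-continuous. It follows that $V'_+(q_1)>0$ for some $q_1\in[a,q')$, and then that $V'_+>0$ on $[q_1,q_2]$ for some $q_2\in(q_1,q')$. Thus $F_\beta$ is strictly increasing on $[q_1,q_2]\subset(0,1)$.
\end{proof}

\begin{remark}
The hypothesis $\beta_c<\beta_\cont$ and the closeness of $\beta$ to $\beta_c$ were needed only for condition 3. Condition 1 and the quantitative bound~\eqref{eq:gap} hold for every mixture $\xi$ and every $\beta\in(0,\beta_c)$.
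\end{remark}

\end{document}
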